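\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\regret}{\mathrm{regret}}
\DeclareMathOperator{\cox}{cox}

\title{The Price of Invariance in Unconstrained Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an online linear predictor must pay to compete with gradient
descent run in the best coordinates from a matrix group $G$, when neither the
instances nor the comparator are bounded. The price is known to be logarithmic
in the dimension $d$ for diagonal matrices, and about $\sqrt d$ for all
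invertible matrices. We determine it, up to logarithmic factors, for every
closed connected group that is stable under transposition. This covers block,
Kronecker and tensor preconditioners. The governing quantity is neither $d$ nor
the number of parameters of $G$, but the largest Coxeter number $\cox(G)$ of a
noncompact simple factor. We give a parameter-free algorithm whose overhead
against a matrix of condition number $\kappa$ is
$O(\sqrt{\cox(G)\log\kappa+\log dT})$, with an absolute constant. For the
standard structures we find the minimax price exactly. For Kronecker products
of any number of factors, the largest of size $m$, it is asymptotic to
$\sqrt{2(m-1)\log\kappa+2\log T}$. To leading order, all factors but the
largest are free.
\end{abstract}

\noindent\textbf{Keywords:} online learning, scale invariance, preconditioning,
reductive groups, minimax regret.

\section{Introduction}

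An online linear predictor sees an instance $x_t\in\R^d$, outputs a number
$\hy_t$, and pays a convex Lipschitz loss. After $T$ trials, its total loss is
compared with that of a fixed weight vector $u$, and the difference is its
regret. Replacing every $x_t$ by $Ax_t$ and $u$ by $A^{-\top}u$ leaves this
problem unchanged. It does change the guarantee of gradient descent, which with
the best step size becomes
\begin{equation}
  B_A(u)=\|A^{-\top}u\|\,\Big(\sum_{t=1}^T\|Ax_t\|^2\Big)^{1/2}.
  \label{eq:benchmark}
\end{equation}
Given a group $G$ of invertible matrices, one would like to achieve the
invariant bound $\inf_{A\in G}B_A(u)$ without knowing anything about the data
in advance. We call the factor that must be lost the \emph{price} of $G$.

\citet{Kot17} studied the two extreme cases. For diagonal matrices, the price
is logarithmic. For the full group $\GL_d$ with $d\ge2$, no nontrivial bound
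holds unless it may depend on the conditioning of the problem. A logarithmic
dependence is enough, but the price is then polynomial in $d$. Most structured
preconditioners lie between these extremes. If the instances are $m\times m$
matrices, for example, one may transform both their rows and their columns. The
resulting Kronecker group has about $m^2$ parameters and acts in dimension
$d=m^2$. Aggregating over a net of the group and running a full-matrix
algorithm therefore lead to the same overhead, $\sqrt d$ up to logarithms.

In this paper we show that both ways of counting are too pessimistic, and we
identify the quantity that replaces them. We work with \emph{reductive} groups,
that is, closed connected matrix groups that are stable under transposition.
Their preconditioners $A^\top A$ form exactly the complete totally geodesic
families of positive definite matrices through the identity
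\citep[Chapter~IV]{Hel78}. Let $\cox(G)$ be the largest Coxeter number of a
noncompact simple factor of $G$. A factor $\mathrm{SL}_m$ has Coxeter number
$m$, however large the space on which it acts.

We first give an algorithm (Section~\ref{sec:upper}). It has no parameters, and
for all $u$ and all $A\in G$ simultaneously, its regret is at most
\[
  1+B_A(u)\Big(2+\sqrt{4\cox(G)\log\kappa(A)+O\big(\log(2+dTB_A(u))\big)}\Big),
\]
where $\kappa(A)$ is the condition number. The algorithm never tries to
identify $A$. It uses the fact that every preconditioner in the family is an
average of rank-one matrices taken from a small $G$-invariant set. It runs a
one-dimensional learner for each of these, and pays only for the amount by
which $A$ distorts volume on that set.

We then turn to lower bounds (Section~\ref{sec:lower}). For every reductive
group, $\cox(G)$ gives the correct dependence on the dimension, up to a factor
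$\log d$ under the square root. For split groups, which include all tensor
representations of products of real general linear groups, we determine the
price within a factor $\sqrt2$. For the diagonal, block, full, Kronecker and
tensor groups, the two bounds agree in the leading constant: the price against
matrices of condition number at most $\kappa$ is
\[
  (1+o(1))\sqrt{2(m-1)\log\kappa+2\log T},
\]
where $m$ is the size of the largest block or factor. In the example above, the
price is thus of order $d^{1/4}$. Preconditioning a matrix from both sides
costs the same as preconditioning it from the larger side alone.

These results concern regret, not running time. For tensor groups our algorithm
involves a high-dimensional integral, and we give evidence that some such cost
is unavoidable.

\subsection{Related work}

Adaptation to unknown feature scales was studied by \citet{Ross13},
\citet{Kot17} and \citet{Kem19}. Full-matrix bounds appear in \citet{Luo16},
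\citet{Kot17}, \citet{CO18}, \citet{Cut20} and \citet{MK20}. The best of them
have overhead $\sqrt d$ up to logarithms. \citet{Chen26} recently treated the
square loss and self-normalized martingales. They show that the invariant rate
is $\log T$ in dimension one and linear in $T$ in higher dimension.

Intermediate structures underlie K-FAC \citep{MG15}, Shampoo \citep{GKS18} and
the Lie group preconditioners of \citet{Li22}. \citet{Vep25} characterize when
updates of this kind are invariant. The regret bounds of \citet{GKS18} and
\citet{Xie25} measure the comparator in a norm fixed in advance, and so do not
give \eqref{eq:benchmark} for the best $A$.

We borrow several tools. The reduction to a potential follows \citet{MO14}.
The observation that a one-dimensional self-normalized potential grows by at
most a constant per trial is due to \citet{Kot17}. We prove it for a potential
with the sharp exponent, built by the method of mixtures \citep{RS70} with the
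improper prior of \citet{KvE15}. Combining unconstrained learners by adding
their predictions is standard \citep{Cut19}. Our rank-one matrices come from
the coherent states of \citet{Per72}, and the volume distortion is the Poisson
kernel of \citet{Fur63}. Each stage of our adversary is a two-dimensional game
in the spirit of \citet[Section~4.1]{Kot17} and of the feedback code of
\citet{SK66}.

\section{Problem Setup}
\label{sec:setup}

In trial $t=1,\dots,T$, the learner observes $x_t\in\R^d$ and predicts
$\hy_t\in\R$. It then receives a convex $1$-Lipschitz loss function, with
subderivative $g_t\in[-1,1]$ at $\hy_t$. By convexity, its regret is at most
the linearized regret
\[
  \regret_T(u)=\sum_{t=1}^T g_t(\hy_t-u^\top x_t),
\]
which is the quantity we study. We write $h_t=-\sum_{s\le t}g_sx_s$,
$S_t=\sum_{s\le t}x_sx_s^\top$ and $\|\xi\|_S=(\xi^\top S\xi)^{1/2}$. Matrix
norms are operator norms, $\kappa(A)=\|A\|\|A^{-1}\|$, and logarithms are
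natural unless a base is shown. The infimum of $B_A(u)$ over diagonal $A$ is
$\sum_i|u_i|(\sum_tx_{t,i}^2)^{1/2}$, and over all $A$ it is $\|u\|_{S_T}$.
These are the two benchmarks of \citet{Kot17}.

The \emph{price} $R_T(G,\kappa)$ is the infimum of all $\rho$ for which some
algorithm guarantees, on every sequence,
\[
  \regret_T(u)\le\rho\quad\text{whenever } B_A(u)\le1
  \text{ for some } A\in G \text{ with } \kappa(A)\le\kappa .
\]
Replacing the budget $1$ by $B$ multiplies the value by $B$, since the
predictions can be rescaled. Our algorithm will know neither $B$ nor $\kappa$
nor $T$, while our lower bounds apply to algorithms that know all three.

\paragraph{Reductive groups.}
From now on, $G$ is reductive, $\g$ is its Lie algebra, and
$K=G\cap\mathrm O(d)$. We use the following structure theory
\citep[Chapters~V--VII]{Kna02}. Let $\fa$ be a maximal commuting space of
symmetric matrices in $\g$. Extend it to a Cartan subalgebra of
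$\g_\C=\g+i\g$ that is stable under conjugate transposition. The positive roots
$\Phi^+$ can be chosen so that every $A\in G$ has a singular value
decomposition within the group,
\[
  A=k_1e^Hk_2,\qquad k_1,k_2\in K,\qquad
  H\in\fa^+=\{H\in\fa:\alpha(H)\ge0\text{ for all }\alpha\in\Phi^+\},
\]
with $H$ unique. The space $\C^d$ is an orthogonal sum of irreducible
$\g_\C$-modules $V_j$. Let $d_j$ be the dimension of $V_j$, let $\lambda_j$ be
its highest weight, and let $v_j$ be a unit highest weight vector. The numbers
$\langle\lambda_j,\alpha^\vee\rangle$, $\alpha\in\Phi^+$, are nonnegative
integers. Let $\Phi_j$ be the set of positive roots for which this number is
not zero. Our central quantity is
\begin{equation}
  J(A)=\max_j\sum_{\alpha\in\Phi_j}\alpha(H).
  \label{eq:J}
\end{equation}
Let $\delta(G)$ be the least $\delta\ge0$ such that
$J(A)\le\delta\log\kappa(A)$ for all $A\in G$.

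The group is \emph{split} if $\fa$ is itself a Cartan subalgebra of $\g$. In
that case we take the $v_j$ and all root vectors to be real. We call $G$
\emph{balanced} if it is split and, for each $j$, the average of
$(kv_j)(kv_j)^\top$ over $k\in K$ is $1/d_j$ times the projection onto $V_j$.
We set
\[
  c=1\ \text{ if $G$ is balanced},\qquad c=2\ \text{ otherwise}.
\]

Table~\ref{tab:examples} lists the main examples. Only $A^\top A$ matters in
\eqref{eq:benchmark}, so we write $\GL_m$ also for its identity component. For
$M\in\GL_m$ with singular values $s_1\ge\dots\ge s_m$, formula \eqref{eq:J}
reads $J(M)=\sum_i\log(s_1/s_i)$. All groups in the table are split. The first
four are balanced, because there $kv_j$ is a uniform unit vector or a tensor
product of independent ones.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
structure & $A$ & $J(A)$ & $\delta(G)$\\
\midrule
diagonal & $\mathrm{diag}(a_1,\dots,a_d)$ & $0$ & $0$\\
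full or one-sided & $M\otimes I_n$ & $J(M)$ & $m-1$\\
block diagonal & $M_1\oplus\dots\oplus M_k$ & $\max_iJ(M_i)$ & $\max_im_i-1$\\
Kronecker or tensor & $M_1\otimes\dots\otimes M_k$ & $\sum_iJ(M_i)$ & $\max_im_i-1$\\
degree $p$ features & $M^{\otimes p}$ on symmetric tensors & $J(M)$ & $(m-1)/p$\\
\bottomrule
\end{tabular}
\caption{Examples, with $M\in\GL_m$ and $M_i\in\GL_{m_i}$.}
\label{tab:examples}
\end{table}

The Coxeter number of a complex simple Lie algebra is its number of roots
divided by its rank. We define $\cox(G)$ as the largest Coxeter number of a
simple ideal of $\g_\C$ that comes from a noncompact simple ideal of $\g$, and
as zero if there is none. It bounds $\delta(G)$ regardless of how the group
acts:

\begin{lemma}
\label{lem:coxeter}
For every reductive group, $\delta(G)\le\cox(G)$.
\end{lemma}
The proof is in Appendix~\ref{app:coxeter}.

\section{Competing with a Reductive Group}
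\label{sec:upper}

In this section we construct an algorithm whose overhead against $A$ is
essentially $\sqrt{2cJ(A)}$.

\subsection{Motivation}

The learner has to earn back the comparator's gain $u^\top h_T$. For a
direction $\xi$, let $r(\xi)=|\xi^\top h_T|/\|\xi\|_{S_T}$, with $0/0=0$. A
one-dimensional learner on the feature $\xi^\top x_t$ can earn roughly
$e^{r(\xi)^2/2}$, whatever the length of $\xi$.

Now take any random vector $\zeta$ with $\E\zeta\zeta^\top=I$. Then
\begin{equation}
  u^\top h_T=\E\big[(\zeta^\top A^{-\top}u)(\zeta^\top Ah_T)\big]
  \le\E\big[b\,r(A^\top\zeta)\big],
  \qquad b=|\zeta^\top A^{-\top}u|\,\|A^\top\zeta\|_{S_T},
  \label{eq:superposition}
\end{equation}
and the Cauchy--Schwarz inequality gives
\begin{equation}
  \E b\le B_A(u),\qquad b\le\|\zeta\|^2B_A(u).
  \label{eq:budget}
\end{equation}
So $u$ is a superposition of one-dimensional comparators along the directions
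$A^\top\zeta$, whose total size is at most the benchmark. The learner can
spread its investment according to the law of $\zeta$. This works well if the
direction of $A^\top\zeta$ has a moderate density with respect to that law.

A Gaussian $\zeta$ can give a density as large as $\kappa(A)^{d-1}$. For
Kronecker products, it is much better to take
$\zeta=\zeta_1\otimes\dots\otimes\zeta_k$ with independent isotropic factors.
The group maps product vectors to product vectors, and so distorts only a few
small spheres. For a general group, we draw $\zeta$ from the orbits of the
highest weight vectors.

Precisely, let $\mathbb F=\R$ and $U=K$ if $G$ is balanced. Otherwise, let
$\mathbb F=\C$ and let $U$ be the compact group generated by the
skew-Hermitian matrices in $[\g_\C,\g_\C]$. Draw independently an index $j$
with probability $d_j/d$, a Haar-distributed $k\in U$, and a uniform scalar
$\omega\in\mathbb F$ of modulus one. Set
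\begin{equation}
  \zeta=\sqrt{cd}\;\mathrm{Re}(\omega kv_j).
  \label{eq:frame}
\end{equation}

\begin{lemma}
\label{lem:frame}
The vector \eqref{eq:frame} satisfies $\E\zeta\zeta^\top=I$ and
$\|\zeta\|^2\le2d$. Moreover, let $F\ge0$ be measurable, with $F(a\xi)=F(\xi)$
for all $a>0$. Then for every $A\in G$,
\[
  \E F(A^\top\zeta)\le e^{cJ(A)}\,\E F(\zeta).
\]
\end{lemma}
We prove this in Appendix~\ref{app:frame}.

\subsection{The algorithm}

Define an even convex function $\psi$ and a potential $\Psi$ by
\[
  \psi(r)=\int_0^\infty\big(\cosh(\eta r)-1\big)e^{-\eta^2/2}\,\frac{d\eta}{\eta},
  \qquad
  \Psi(h,S)=\E\,\psi\Big(\frac{\zeta^\top h}{\|\zeta\|_S}\Big).
\]
Algorithm~1 predicts with a symmetric difference of $\Psi$. All ratios that
occur in trial $t$ are at most $\sqrt t$ in absolute value, so the expectations
are finite.

\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
\textbf{Algorithm 1.} Start with $h_0=0$ and $S_0=0$. For $t=1,2,\dots$:
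\begin{enumerate}
\item Observe $x_t$. Set $S_t=S_{t-1}+x_tx_t^\top$ and
      $\epsilon_t=1/(8t\log^2(t+1))$.
\item Predict
      $\hy_t=\frac{\epsilon_t}{2}\big[\Psi(h_{t-1}+x_t,S_t)-\Psi(h_{t-1}-x_t,S_t)\big]$.
\item Observe $g_t$ and set $h_t=h_{t-1}-g_tx_t$.
\end{enumerate}
\end{minipage}}
\end{center}

The analysis uses two scalar inequalities, proved in
Appendix~\ref{app:scalar}.

\begin{lemma}
\label{lem:scalar}
(a) Let $s\ge0$ and $h,x\in\R$, with $h=0$ if $s=0$. Put $s'=\sqrt{s^2+x^2}$.
Then
\[
  \frac12\,\psi\Big(\frac{h+x}{s'}\Big)+\frac12\,\psi\Big(\frac{h-x}{s'}\Big)
  \le\psi\Big(\frac hs\Big)+2 .
\]
(b) For all $b,r\ge0$ and $w>0$, we have
$br\le w\psi(r)+b\big(2+\sqrt{2\log(1+b/w)}\big)$.
\end{lemma}

The function $g\mapsto g\hy_t+\epsilon_t\Psi(h_{t-1}-gx_t,S_t)$ is convex, and
the prediction makes its values at $g=\pm1$ equal. Applying
Lemma~\ref{lem:scalar}(a) for each value of $\zeta$, we get
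\begin{align*}
  g_t\hy_t+\epsilon_t\Psi(h_t,S_t)
  &\le\frac{\epsilon_t}{2}\big[\Psi(h_{t-1}+x_t,S_t)+\Psi(h_{t-1}-x_t,S_t)\big]\\
  &\le\epsilon_t\Psi(h_{t-1},S_{t-1})+2\epsilon_t .
\end{align*}
The potential is nonnegative and starts at zero. The $\epsilon_t$ decrease and
sum to at most $1/2$. Hence
\begin{equation}
  \sum_{t=1}^Tg_t\hy_t\le1-\epsilon_T\Psi(h_T,S_T).
  \label{eq:wealth}
\end{equation}
For the comparator, we insert Lemma~\ref{lem:scalar}(b) into
\eqref{eq:superposition}, use \eqref{eq:budget}, and apply
Lemma~\ref{lem:frame} to $F=\psi\circ r$. With $B=B_A(u)$, this gives for every
$w>0$
\begin{equation}
  u^\top h_T\le we^{cJ(A)}\Psi(h_T,S_T)+B\Big(2+\sqrt{2\log(1+2dB/w)}\Big).
  \label{eq:comparator}
\end{equation}
Choosing $w=\epsilon_Te^{-cJ(A)}$ and adding \eqref{eq:wealth} cancels the
potential. We have proved:

\begin{theorem}
\label{thm:upper}
Let $G$ be reductive. For every sequence, every $T$, every $u\in\R^d$ and every
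$A\in G$, Algorithm~1 satisfies, with $B=B_A(u)$,
\[
  \regret_T(u)\le1+B\Big(2+\sqrt{2cJ(A)+2\log\big(1+16\,dBT\log^2(T+1)\big)}\Big).
\]
In particular, with $\Lambda=\log(1+16\,dT\log^2(T+1))$,
\[
  R_T(G,\kappa)\le3+\sqrt{2c\,\delta(G)\log\kappa+2\Lambda}
  \le3+\sqrt{4\cox(G)\log\kappa+2\Lambda}.
\]
\end{theorem}

We note three consequences. First, suppose that $\cox(G)=0$. Applying
Lemma~\ref{lem:frame} to $A$ and to $A^{-1}$ gives
$\Psi(Ah,ASA^\top)=\Psi(h,S)$. The predictions are then exactly $G$-invariant,
and the bound does not involve $\kappa$.

Second, consider learning the metric of a polynomial kernel
$(1+z^\top M^\top Mz')^p$ on $\R^m$. Here $\GL_m$ acts on the features of
degree at most $p$, and $B_A(u)$ is the usual kernel regret bound for the
metric $M$. We have $J(A)=J(M)$ and $\log d\le m\log(p+1)$. So learning all of
$M$ costs a factor $O(\sqrt{m\log(2p\,\kappa(M))+\log(2+TB)})$, although $M$
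has $m^2$ entries.

Third, let the $g_t$ be independent uniform signs, and let $x_t$ depend
arbitrarily on the past. Lemma~\ref{lem:scalar}(a) gives
$\E\Psi(h_T,S_T)\le2T$. Apply Markov's inequality, and then
\eqref{eq:comparator} with $B=1$ and $w=pe^{-cJ(A)}/(2T)$. We find that with
probability at least $1-p$, for all $A\in G$ at once,
\[
  \|Ah_T\|\le\Big(\sum_t\|Ax_t\|^2\Big)^{1/2}
  \Big(3+\sqrt{2cJ(A)+2\log(1+4dT/p)}\Big).
\]

\paragraph{Implementation.}
For the block, full and one-sided groups, $\zeta$ has a uniform direction
within each component, so it can be replaced there by a Gaussian vector. With
$h$ and $S$ restricted to the component, its contribution to $\Psi$ is $d_j/d$
times
\[
  \int_0^\infty\det(I+\eta^2S)^{-1/2}
  \Big(e^{\eta^2h^\top(I+\eta^2S)^{-1}h/2}-1\Big)\frac{d\eta}{\eta}.
\]
This needs one eigendecomposition and a one-dimensional integral.

For $k\ge3$ tensor factors of size $m$, we do not expect a polynomial-time
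algorithm with a comparable bound. Let $u=z_1\otimes\dots\otimes z_k$ with
$z_i\in\{\pm1\}^m$, and let the instances be random standard basis vectors.
Taking $M_i^\top M_i=z_iz_i^\top+I/k$ gives $B_A(u)\le\sqrt{eT}$ and
$\kappa(A)=(km+1)^{k/2}$. For fixed $k$, the bound of Theorem~\ref{thm:upper}
then lets the learner's gain distinguish noisy $k$-XOR equations from random
ones after $O(m\log m)$ examples. Efficient algorithms are believed to need
about $m^{k/2}$; see \citet{DLS13} and \citet{BM16} for reductions of this
kind.

\section{The Minimax Price}
\label{sec:lower}

We now show that the roots counted in \eqref{eq:J} really have to be paid for.

\subsection{Lower bound}

Our adversary draws independent uniform signs $\sigma_t$ and sets
$g_t=-\sigma_t$. It builds $x_t$ from $\sigma_1,\dots,\sigma_{t-1}$, so the
learner's expected loss is zero. At the end, it chooses $A\in G$ with
$\kappa(A)\le\kappa$. For a fixed unit vector $v$, it takes as comparator the
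better of $0$ and the positive multiple of $A^\top v$ with $B_A(u)=1$. Thus
\begin{equation}
  R_T(G,\kappa)\ge\E\rho,\qquad
  \rho=\frac{\big(\sum_t\sigma_tv^\top Ax_t\big)_+}{\big(\sum_t\|Ax_t\|^2\big)^{1/2}},
  \qquad
  \rho^2=\sup_{\gamma>0}\sum_t\big(2\gamma\sigma_tv^\top Ax_t-\gamma^2\|Ax_t\|^2\big).
  \label{eq:offset}
\end{equation}
These comparators predict in $[-1,1]$. Our lower bounds therefore hold for the
hinge and absolute losses as well, with labels $\sigma_t$.

The last form in \eqref{eq:offset} is additive over trials. The adversary can
exploit this by playing several two-dimensional games in a row, provided that
they share the vector $v$ and do not disturb each other. A \emph{ladder} is a
configuration that makes this possible. It consists of a symmetric $H\in\g$, a
unit vector $v$ with $Hv=\mu v$, unit vectors $f_1,\dots,f_D$ orthogonal to
$v$, and matrices $E_1,\dots,E_D\in\g$ of norm at most $d$, such that
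\[
  Hf_i=(\mu-a_i)f_i,\qquad E_iv=0,\qquad E_if_i=v,\qquad E_lf_i=0\ \text{ for } l>i .
\]
We call the numbers $a_i\ge0$ its \emph{gaps}. In game $i$, the adversary
writes the signs into the digits of a number $\theta_i$, and includes the shear
$e^{\theta_iE_i}$ in $A$. The gap $a_i$ limits the number of usable digits.

\begin{lemma}
\label{lem:ladder}
Take a ladder with total gap $a=\sum_ia_i$. Let $0<\tau\le1$ and $T\ge a/\tau$.
The adversary can choose the instances, and a matrix $A=e^HN\in G$ with
$\kappa(N)\le e$ and $Nv=v$, so that for every sequence of signs
\[
  \sum_{t=1}^T\big(2\sigma_tv^\top Ax_t-\|Ax_t\|^2\big)
  \ge\frac{1-e^{-2\tau}}{\tau}\Big(a-D\log\frac{11d^2}{\tau}\Big).
\]
Hence $R_T(G,\kappa)^2$ is at least the right-hand side whenever
$\kappa\ge e\,\kappa(e^H)$.
\end{lemma}
The proof is in Appendix~\ref{app:ladder}.

To check the norm condition of a ladder, we use a fact from the representation
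theory of $\mathfrak{sl}_2$. If $[[E,E^\top],E]$ is a positive multiple of $E$,
then the nonzero singular values of $E$ are, up to a common factor, of the form
$\sqrt{i(n-i)}$ with integers $0<i<n\le d$. So if $1$ is a singular value of
such an $E$, then $\|E\|\le d$.

\subsection{Split groups}

Let $G$ be split and $H\in\fa^+$. Choose $j$ attaining the maximum in
\eqref{eq:J}, put $v=v_j$, and list the roots of $\Phi_j$ as
$\alpha_1,\dots,\alpha_D$ in order of nondecreasing height. Let $E_i\in\g$ be a
root vector for $\alpha_i$. Then $E_iv=0$, and $E_i^\top v\ne0$ because
$\langle\lambda_j,\alpha_i^\vee\rangle>0$. Scale $E_i$ so that $f_i=E_i^\top v$
is a unit vector.

The vector $f_i$ has weight $\lambda_j-\alpha_i$. It is therefore orthogonal to
$v$, and its gap is $\alpha_i(H)$. The vector $E_if_i\in V_j$ has weight
$\lambda_j$ and satisfies $v^\top E_if_i=1$, so it equals $v$. In particular,
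$1$ is a singular value of $E_i$, and $\|E_i\|\le d$. For $l>i$, the vector
$E_lf_i$ would have weight $\lambda_j+\alpha_l-\alpha_i$. By the ordering, this
is not a weight of $V_j$, so $E_lf_i=0$.

We have obtained a ladder whose total gap is exactly $J(e^H)$. Note that the
adversary of Lemma~\ref{lem:ladder} may announce $H$. Thus $J(A)$ has to be
paid even by a learner who knows the singular values of $A$ up to a constant
factor. In Appendix~\ref{app:split}, we add an opening phase that extracts a
further $2\log T$ from the unknown overall scale, and obtain:

\begin{theorem}
\label{thm:split}
Let $G$ be split. Let $T\to\infty$, and let $\kappa=\kappa_T\ge1$ satisfy
$\log\kappa=o(T)$. Then
\[
  (2-o(1))\big(\delta(G)\log\kappa+\log T\big)\le R_T(G,\kappa)^2
  \le(2+o(1))\big(c\,\delta(G)\log\kappa+\log T\big).
\]
In particular, if $G$ is balanced, then
$R_T(G,\kappa)\sim\sqrt{2\delta(G)\log\kappa+2\log T}$, and Algorithm~1 is
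asymptotically minimax.
\end{theorem}

The dependence on the dimension is already visible at polynomial condition
numbers. Consider a Kronecker or tensor group whose largest factor has size
$m$, and let $\kappa\ge e$. Take $H=(\log\kappa-1)e_1e_1^\top$ in that factor,
and keep only the $m-1$ roots of the ladder that belong to it. For
$T\ge m\log\kappa$, Lemma~\ref{lem:ladder} with $\tau=1$ and
Theorem~\ref{thm:upper} give
\[
  0.86\,(m-1)\log\frac{\kappa}{30d^2}\le R_T(G,\kappa)^2
  \le\Big(3+\sqrt{2(m-1)\log\kappa+2\Lambda}\Big)^2 .
\]

\subsection{General reductive groups}

If $G$ is not split, its highest weight vectors need not be real, and the
ladder above may not exist. Instead we find a large Lorentz algebra
$\so(n,1)$ inside $\g$, together with a copy of its standard representation
inside $\R^d$. This is done in Appendix~\ref{app:lorentz}. Write
$L=\log_2(2d)$.

\begin{lemma}
\label{lem:lorentz}
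If $\cox(G)\ge32L$, then $G$ has a ladder with all gaps equal to $1$, with
$\cox(G)/8\le D\le\cox(G)$, and with $\log\kappa(e^H)\le2L$.
\end{lemma}

Multiply this $H$ by $s=(\log\kappa-1)/(2L)$, and apply Lemma~\ref{lem:ladder}
with $\tau=1$. Since $d\ge2$, we have $\log(11d^2)\le2L$, so
$R_T(G,\kappa)^2\ge0.86\,D(s-2L)$ for $T\ge Ds$. If $\log\kappa\ge10L^2$, then
$s-2L\ge(\log\kappa)/(4L)$. Together with Theorem~\ref{thm:upper}, this gives:

\begin{theorem}
\label{thm:general}
Let $G$ be reductive, with $\cox(G)\ge32L$. If $\log\kappa\ge10L^2$ and
$T\ge\cox(G)\log\kappa$, then
\[
  \sqrt{\frac{\cox(G)\log\kappa}{40L}}\le R_T(G,\kappa)
  \le3+\sqrt{4\cox(G)\log\kappa+2\Lambda}.
\]
\end{theorem}

If $\cox(G)<32L$, the upper bound is already polylogarithmic. So for every
reductive group, in this range of $\kappa$ and $T$, the price is
$\sqrt{1+\cox(G)}$ up to logarithmic factors. The last row of
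Table~\ref{tab:examples}, with $p$ a small constant multiple of $m$, shows that
the factor $L$ cannot be removed from the lower bound.

\section{Conclusions}

The logarithmic price of coordinate-wise invariance and the $\sqrt d$ price of
full invariance are two cases of one law. To compete with a matrix $A$ from a
reductive group, it suffices to pay for the volume distortion $J(A)$ on the
orbits of the highest weight vectors. For split groups this payment is
necessary, and for all reductive groups its order of magnitude is set by the
Coxeter number. For the usual structured preconditioners, this determines the
minimax regret with its leading constant.

We have not determined the exact constant for unbalanced groups, and we have
not treated groups that are not reductive. We also do not know whether the
price $\sqrt m$ for two Kronecker factors can be attained in polynomial time.
The obstruction in Section~\ref{sec:upper} begins at three factors.

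\appendix

\section{Proof of Lemma \ref{lem:coxeter}}
\label{app:coxeter}

Let $\Delta$ be an irreducible root system. The linear map
$\lambda\mapsto\frac12\sum_{\alpha\in\Delta}\langle\lambda,\alpha^\vee\rangle\alpha$
on its span commutes with the Weyl group, which acts absolutely irreducibly. So
the map is a scalar. Its trace is $|\Delta|$, and hence the scalar is the
Coxeter number.

Let $A=k_1e^Hk_2$. Write $H=H_0+\sum_{i\ge1}H_i$, where $H_0$ is central and
$H_i$ lies in the $i$th simple ideal of $\g_\C$, whose Coxeter number we denote
by $n_i$. We have $H_i=0$ for ideals that come from compact ideals of $\g$.
Since $\langle\lambda_j,\alpha^\vee\rangle\ge1$ on $\Phi_j$,
\[
  \sum_{\alpha\in\Phi_j}\alpha(H)
  \le\sum_{\alpha\in\Phi^+}\langle\lambda_j,\alpha^\vee\rangle\,\alpha(H)
  =\sum_{i\ge1}n_i\lambda_j(H_i)
  \le\cox(G)\big(\lambda_j(H)-\lambda_j(H_0)\big).
\]
The last step uses that each $n_i\lambda_j(H_i)$ is a sum of nonnegative terms.
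Now $\lambda_j(H)$ is an eigenvalue of $H$. The $H_i$ with $i\ge1$ are
traceless on $V_j$, so $\lambda_j(H_0)$ is the mean eigenvalue of $H$ on $V_j$.
Their difference is at most the largest eigenvalue of $H$ minus the smallest,
which is $\log\kappa(A)$. \qed

\section{Proof of Lemma \ref{lem:frame}}
\label{app:frame}

The bound on $\|\zeta\|$ is clear. If $G$ is balanced, $\E\zeta\zeta^\top=I$
holds by definition. Otherwise, let $z=\omega kv_j$. The center of $\g_\C$ acts
on $V_j$ by scalars, so $U$ acts irreducibly on $V_j$. Schur's lemma gives
$\E zz^*=I/d$, and the uniform phase gives $\E zz^\top=0$. Hence
$\E(\mathrm{Re}\,z)(\mathrm{Re}\,z)^\top=I/(2d)$, as required.

For the last claim, we condition on $j$. The function
$\bar F([z])=\E_\omega F(\mathrm{Re}\,\omega z)$ depends only on the
$\mathbb F$-line $[z]$. Let $\nu$ be the $U$-invariant probability measure on
the orbit $\mathcal O=U[v_j]$. Since $A$ is real, the two expectations are
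$\int\bar F(A^\top\xi)\,d\nu(\xi)$ and $\int\bar F\,d\nu$. So it suffices to
show that $A^\top$ preserves $\mathcal O$, and that the image of $\nu$ has
density at most $e^{c\chi(H)}$, where $\chi=\sum_{\alpha\in\Phi_j}\alpha$.

Let $\mathfrak l=\g$ if $\mathbb F=\R$, and $\mathfrak l=\g_\C$ otherwise. Let
$\widetilde G\supseteq G$ be the connected group that it generates. By the
Iwasawa decomposition, $\widetilde G[v_j]=\mathcal O$. The stabilizer of
$[v_j]$ has a Lie algebra $\mathfrak q$, spanned by the Cartan subalgebra and
the root spaces $\mathfrak l_\alpha$ with $-\alpha\notin\Phi_j$. The form
$\mathrm{tr}(XY)$ on $\mathfrak l$ is invariant and nondegenerate, and pairs
$\mathfrak l_\alpha$ with $\mathfrak l_{-\alpha}$. The annihilator of
$\mathfrak q$ is therefore
$\mathfrak n=\bigoplus_{\alpha\in\Phi_j}\mathfrak l_\alpha$.

The tangent space of $\mathcal O$ at $[v_j]$ is $\mathfrak l/\mathfrak q$. So
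the cotangent space at $\xi=M[v_j]$ is $\mathfrak n_\xi=M\mathfrak nM^{-1}$,
and $\widetilde G$ transports cotangent vectors by conjugation. The Frobenius
norm on these spaces defines a $U$-invariant metric, whose normalized volume is
$\nu$. Let $n=|\Phi_j|$, and let $w_\xi$ be a unit vector spanning
$\bigwedge^n\mathfrak n_\xi\subseteq\bigwedge^n\mathfrak l$, with exterior
powers taken over $\mathbb F$. The density of the image of $\nu$ at the point
$A^\top\xi$ is the reciprocal of the Jacobian of $A^\top$ at $\xi$. It thus
equals the factor by which $A^\top$ expands volume on $\mathfrak n_\xi$, namely
\[
  \|A^\top\cdot w_\xi\|^{\dim_\R\mathbb F}=\|A^\top\cdot w_\xi\|^{c}.
\]

The vector $w_{[v_j]}$ has weight $\chi$. Positive root vectors annihilate it,
because they preserve $\mathfrak n$ and act on it nilpotently. So every weight
of the submodule $W$ that it generates is $\chi$ minus a sum of positive roots.
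As $H\in\fa^+$, the positive self-adjoint operator $e^H$ has norm $e^{\chi(H)}$
on $W$. All the $w_\xi$ lie in $W$, and $K$ acts on $W$ by isometries. Since
$A^\top=k_2^\top e^Hk_1^\top$, we conclude that
$\|A^\top\cdot w_\xi\|\le e^{\chi(H)}$. \qed

\section{Proof of Lemma \ref{lem:scalar}}
\label{app:scalar}

Put $z=r^2/2$. Expanding the hyperbolic cosine and integrating gives
\[
  \psi(r)=\sum_{n\ge1}\frac{4^n}{2n\binom{2n}{n}}\cdot\frac{z^n}{n!}.
\]
Since $4^n/(2n)\le\binom{2n}{n}\le4^n/2$, the first factor lies in $[1/n,1]$.
Therefore
\begin{equation}
  \frac{e^z-1-z}{z}\le\psi(r)\le e^z-1 .
  \label{eq:psi}
\end{equation}

(a) The case $s=x=0$ is trivial. Suppose that $s>0$ and $|x|\le4s$. We rescale
$\eta$ and use $\cosh(\eta x)\le e^{\eta^2x^2/2}$. The left-hand side becomes
\begin{align*}
  \int_0^\infty\big(\cosh(\eta h)\cosh(\eta x)-1\big)e^{-\eta^2s'^2/2}\frac{d\eta}{\eta}
  &\le\psi\Big(\frac hs\Big)
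  +\int_0^\infty\big(e^{-\eta^2s^2/2}-e^{-\eta^2s'^2/2}\big)\frac{d\eta}{\eta}.
\end{align*}
The last integral equals $\log(s'/s)\le\log\sqrt{17}<2$.

Suppose next that $|x|>4s$, and let $r=|h|/s$. Then
$|h\pm x|/s'\le r/4+1\le\max\{r,4/3\}$. The function $\psi$ increases on
$[0,\infty)$, and $\psi(4/3)\le e^{8/9}-1<2$ by \eqref{eq:psi}. The claim
follows.

(b) There is nothing to prove if $r\le2+\sqrt{2\log(1+b/w)}$. Otherwise $r>2$,
so $(1+z)e^{-z}\le3e^{-2}$ and $r^3e^{2-2r}\le8e^{-2}\le2(1-3e^{-2})$. By
\eqref{eq:psi},
\[
  \psi(r)\ge\frac{2(1-3e^{-2})}{r^2}\,e^{r^2/2}\ge r\,e^{(r-2)^2/2}\ge\frac{rb}{w}.
  \tag*{\qed}
\]

\section{Proof of Lemma \ref{lem:ladder}}
\label{app:ladder}

The vectors $f_i$ are linearly independent, as one sees by applying $E_l$ to a
linear relation whose last term is $f_l$. Hence $D\le d$.

Let $q=e^{-\tau}$, $\beta=1-q^2$ and $a_0=\log(4d^2/\tau)$. The adversary plays
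stages $i=1,\dots,D$ in order. Stage $i$ determines a number $\theta_i$, and we
put
\[
  N_0=I,\qquad N_i=e^{\theta_iE_i}N_{i-1},\qquad N=N_D,\qquad A=e^HN .
\]
If $a_i<a_0$, the stage is skipped and $\theta_i=0$. Otherwise it lasts
$n=1+\lfloor(a_i-a_0)/\tau\rfloor$ trials. Since $a_0\ge\tau$, we have
$n\le a_i/\tau$, so all stages fit into $T$ trials. Any remaining instances are
zero.

Number the trials of stage $i$ by $t=1,\dots,n$, and set
\[
  z_t=\beta e^{a_i}q^{n-t},\qquad
  \vartheta_t=\beta\sum_{s<t}\frac{\sigma_s}{z_s},\qquad
  x_t=e^{-\mu}z_t\,N_{i-1}^{-1}(f_i-\vartheta_tv),\qquad
  \theta_i=\vartheta_{n+1}.
\]
The instance $x_t$ depends only on earlier signs. Using $1-q\ge\tau/2$, we get
\[
  |\theta_i|\le\frac{e^{-a_i}q^{1-n}}{1-q}\le\frac{2e^{-a_0}}{\tau}=\frac1{2d^2}.
\]
Hence $\kappa(N)\le\exp(2\sum_i|\theta_i|\|E_i\|)\le e$. Clearly $Nv=v$.

The ladder relations give $e^{\theta_iE_i}f_i=f_i+\theta_iv$, and they show
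that all later shears fix both $f_i$ and $v$. Therefore
\[
  Ax_t=p_tv+\beta q^{n-t}f_i,\qquad
  p_t=z_t(\theta_i-\vartheta_t)=\beta\sum_{s=t}^n\sigma_sq^{s-t}.
\]
With $p_{n+1}=0$, we have $qp_{t+1}=p_t-\beta\sigma_t$. Squaring this identity
and summing over $t$ yields
\[
  2\beta\sum_t\sigma_tp_t=n\beta^2+\beta\sum_tp_t^2+q^2p_1^2 ,
\]
so that $\sum_t(2\sigma_tp_t-p_t^2)\ge n\beta$. The components along $f_i$ cost
$\sum_t\beta^2q^{2(n-t)}\le\beta$. The stage thus contributes
\[
  \sum_{t=1}^n\big(2\sigma_tv^\top Ax_t-\|Ax_t\|^2\big)\ge(n-1)\beta
  \ge\frac{\beta}{\tau}(a_i-a_0-1).
\]
A skipped stage contributes zero, which also satisfies the last bound. Summing
over the stages and using $a_0+1\le\log(11d^2/\tau)$ proves the inequality. The
bound on the price follows from \eqref{eq:offset} with $\gamma=1$. \qed

\section{Proof of Theorem \ref{thm:split}}
\label{app:split}

The upper bound follows from Theorem~\ref{thm:upper}, because
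$\Lambda=(1+o(1))\log T$ for fixed $G$.

For the lower bound, fix $0<\tau<1$ and write $\delta=\delta(G)$. If
$\delta>0$, choose $H_0\in\fa^+$ with $\log\kappa(e^{H_0})=1$ and
$J(e^{H_0})\ge(1-\tau)\delta$. If $\delta=0$, let $H_0=0$. We use the ladder of
Section~\ref{sec:lower} for $H=(\log\kappa-1)_+H_0$. When $H=0$, all stages in
Appendix~\ref{app:ladder} are skipped and $A=I$. So $\kappa(A)\le\kappa$ in
every case. The total gap is $o(T)$, and for large $T$ the ladder needs at most
$T/2$ trials.

Before the ladder, the adversary plays blocks of $n=\lceil\log^2T\rceil$
trials. Throughout block $i$, the instance is $(3T)^ie^{-\mu}v$, so that
$Ax_t=(3T)^iv$. Let $y=2(1-\tau)\log T$, and call a block lucky if its signs
sum to at least $\sqrt{ny}$. Since $y\to\infty$ and $y=o(n)$, a block is lucky
with probability $e^{-(1+o(1))y/2}=T^{-1+\tau+o(1)}$
\citep[Theorem~3.7.1]{DZ98}. So with probability $1-o(1)$, a lucky block is
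completed within $T/2$ trials. If none is, the adversary plays zero instances
and takes $A=I$.

Otherwise, let $l$ be the first lucky block, and put
$\gamma=\sqrt{y/n}\,(3T)^{-l}$. Immediately after this block, the adversary
plays the ladder with all instances divided by $\gamma$. We evaluate the last
sum in \eqref{eq:offset} at this $\gamma$. The lucky block contributes at least
$2y-y=y$. Each earlier trial has $\gamma\|Ax_t\|\le1/(3T)$, and so contributes
at least $-1/T$. The remaining trials are covered by Lemma~\ref{lem:ladder}.
Since $(1-e^{-2\tau})/\tau\ge2(1-\tau)$, we obtain with probability $1-o(1)$
\[
  \rho^2\ge2(1-\tau)^2\big(\delta\log\kappa+\log T\big)-C,
\]
where $C$ depends only on $G$ and $\tau$. We now apply \eqref{eq:offset}, let
$T\to\infty$, and then let $\tau\to0$. \qed

\section{Proof of Lemma \ref{lem:lorentz}}
\label{app:lorentz}

The hypothesis forces $d\ge2$, so $L\ge2$. Let $n=\lceil\cox(G)/4\rceil\ge8L$.

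\emph{A Lorentz subalgebra.}
Exceptional Lie algebras have Coxeter number at most $30$. By the
classification of real simple Lie algebras \citep[Chapter~VI]{Kna02}, the ideal
of $\g$ that attains $\cox(G)$ is therefore in one of two lists:
\begin{itemize}
\item $\mathfrak{sl}_m(\R)$, $\mathfrak{sl}_m(\C)$, $\mathfrak{sl}_m(\mathbb H)$,
$\mathfrak{sp}_{2m}(\R)$, $\mathfrak{sp}_{2m}(\C)$, $\so_m(\C)$, $\so^*(2m)$.
These have Coxeter number at most $2m$. Each contains $\mathfrak{sl}_m(\R)$ or
$\so_m(\C)$, and hence $\so(m-1,1)$.
\item $\so(p,q)$, $\mathfrak{su}(p,q)$, $\mathfrak{sp}(p,q)$ with $p\ge q\ge1$.
These have Coxeter number at most $4p$, and contain $\so(p,1)$.
\end{itemize}
In all cases there is an embedding $\phi:\so(n-1,1)\to[\g,\g]$. A Cartan
involution of a semisimple subalgebra extends to the ambient semisimple algebra
\citep{Mos55}, and any two Cartan involutions are conjugate by an inner
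automorphism. So we may assume that $\phi(X^\top)=\phi(X)^\top$.

\emph{Its weights are small.}
Consider an irreducible component of $\C^d$ under $\so_n(\C)$, with highest
weight $\lambda=(\lambda_1,\dots,\lambda_s)$ in the usual coordinates. Here
$s=\lfloor n/2\rfloor>L$. Suppose that $\lambda$ has $j$ nonzero entries. Even
sign changes produce at least $2^{j-1}$ distinct weights, so $j\le L$. It
follows that $\lambda_s=0$ and that all entries are integers.

The weights of the component are the points in the convex hull of the Weyl
orbit of $\lambda$ that are congruent to $\lambda$ modulo the root lattice
\citep[Theorem~10.1]{Hall15}. This hull contains every $\pm\lambda_1e_i$, and
the root lattice contains all integer vectors with even sum. Hence every
zero-one vector that is supported on the first $\min\{\lambda_1,s\}$
coordinates, and whose sum has the parity of $\sum_i\lambda_i$, is a weight.
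This gives $2^{\min\{\lambda_1,s\}-1}\le d$, and so $\lambda_1\le L$. Thus all
weights of $\C^d$ have their coordinates in $[-L,L]$.

\emph{A copy of the standard representation.}
As $\phi$ is injective, some component has $j\ge1$. Let $w$ be its highest
weight vector. Consider the subalgebra $\so_{n-2j}(\C)$ whose roots involve
only the coordinates after the $j$th. For this subalgebra, $w$ is a highest
weight vector of weight zero, so it is annihilated. The root vectors for
$-e_j\pm e_i$ with $i>j$, together with the one for $-e_j$ if $n$ is odd, span
a copy of the standard representation of $\so_{n-2j}(\C)$. On this copy, the
map $X\mapsto\phi(X)w$ is equivariant. It is nonzero because
$\lambda_j>\lambda_{j+1}$.

The subalgebra $\so_{n-2j}(\C)$ is conjugate under $\mathrm{SO}_n(\C)$ to the
complexification of the block $\mathfrak s=\so(n-2j-1,1)$. So there is a
nonzero $\mathfrak s$-equivariant map $\C^{n-2j}\to\C^d$. Taking its real or
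imaginary part gives a nonzero equivariant map $\iota:\R^{n-2j}\to\R^d$. The
symmetric matrix $\iota^\top\iota$ commutes with $\mathfrak s$, and so is a
scalar. We rescale $\iota$ to be an isometry.

\emph{The ladder.}
Let $D=n-2j-2$. Then $n\ge D\ge n-3L\ge n/2$, which gives the stated bounds on
$D$. Choose an orthonormal basis $v,v',f_1,\dots,f_D$ of $\R^{n-2j}$ in which
the Lorentz form has the matrix $vv'^\top+v'v^\top+\sum_if_if_i^\top$. The
algebra $\mathfrak s$ contains
\[
  H=vv^\top-v'v'^\top,\qquad E_i=vf_i^\top-f_iv'^\top .
\]
These satisfy the ladder relations with $\mu=1$ and $a_i=1$. They also satisfy
$[E_i,E_i^\top]=H$, $[H,E_i]=E_i$ and $E_i^\top v=f_i$. Applying $\phi$ to the
matrices and $\iota$ to the vectors preserves all these relations, and the fact
about $\mathfrak{sl}_2$ in Section~\ref{sec:lower} gives $\|\phi(E_i)\|\le d$.

Finally, $H$ is conjugate under $\mathrm{SO}_n(\C)$ to the element of the
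Cartan subalgebra that reads off the first coordinate of a weight. The
eigenvalues of $\phi(H)$ therefore lie in $[-L,L]$, and
$\log\kappa(e^{\phi(H)})\le2L$. \qed

\end{document}
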